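# Polynomial Time Control of Partially Observable Probabilistic Language Generators: Competing with Every Trackable Supervisor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Ray asserted that optimal supervision of probabilistic finite state automata is $\lambda$-approximable under partial observation and is no harder than under perfect observation. We show that their supervisor need not be close to optimal, and we prove a replacement. Call a supervisor *trackable* at rate $\rho$ if, in closed loop, the state can be guessed in hindsight on a fraction of order $\rho$ of any window, except with probability exponentially small at that rate. For every plant with termination probability $\theta>0$, we construct a randomized supervisor whose language measure is at most $\lambda$ below that of any trackable supervisor. Its computing time is polynomial in the plant size, $1/\lambda$ and $1/\theta$, with exponent $O(1/\rho)$. This order is optimal under the randomized Exponential Time Hypothesis. The filter need not be stable, and nothing is assumed about the plant under other supervisors. For non-terminating plants with a reset event, we obtain a similar long-run guarantee against performance over a prescribed, sufficiently long horizon. The method also improves planning in decodable POMDPs from quasipolynomial to randomized polynomial time when the number of actions and the decoding probability are fixed.

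**Keywords:** POMDP; Partial Observation; Language Measure; Discrete Event Systems; Multilevel Monte Carlo

## 1. Introduction & Motivation

A finite stochastic system whose state is known to the controller can be optimized in polynomial time. If some transitions are hidden, the controller must act on a distribution over states, and the problem is in general intractable. This paper studies how much knowledge of the state is enough to restore polynomial time.

### 1.1. Supervision of Probabilistic Automata

A probabilistic finite state automaton (PFSA) generates events at random, and a supervisor may disable some of them. Performance is given by the language measure, a discounted average of weights attached to the states. The perfectly observable problem was solved in [2].

For partial observation, Chattopadhyay and Ray [1] proposed to average the optimal measure vector of the perfectly observable plant over the current state estimate, and to disable each event that lowers this average. Their main result [1, Propositions 4.5–4.8] states that this rule is optimal, is $\lambda$-approximable, and costs no more than the perfectly observable solution.

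The rule is a variant of the $Q_{\mathrm{MDP}}$ heuristic [3], which is known not to pay for information. In Section 5 we give a seven-state plant on which it earns $0$, while the optimum tends to $1$ as $\theta\to0$. An improvement of [1] therefore needs both a new statement and a new algorithm.

### 1.2. Negative Results & Known Tractable Cases

Finite horizon POMDPs are PSPACE-hard [4], and undiscounted infinite horizon values cannot be approximated by any algorithm [5, 6]. Most positive results use one of two mechanisms. Either the beliefs have low dimension [7, 8], or the filter forgets its initial condition [9, 10]. Dobson, Jog and Shiu [11] recently treated $p$-decodable models, where every state can be guessed from its observation with probability at least $p$. They show that this class contains those of [7] and [10].

Table I lists the closest results. The bounds of [10] and [11] are quasipolynomial even for two actions.

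**Table I. Planning with binary decisions.** Here $N$ bounds the model size, the horizon and the inverse accuracy.

| Source | Hypothesis | Imposed on | Time |
|---|---|---|---|
| [7] | Deterministic observations, at most $m$ states each | The model | Polynomial for fixed $m$ |
| [12], applied to beliefs | Discounting | The model | Polynomial for a fixed discount |
| [10] | $\gamma$-observability | The model | $N^{O(\gamma^{-4}\log N)}$ |
| [11] | $p$-decodability | The model | $N^{O(p^{-1}\log N)}$ |
| This paper | Trackability at rate $\rho$ | The competing supervisor | $N^{O(1/\rho)}$, randomized |

A hypothesis on one good policy does not always help. Hsu, Lee and Rong [8] showed that planning remains NP-hard when the beliefs reached by an optimal policy have a small cover.

### 1.3. Contributions

1. For every terminating plant we compete, in polynomial time, with all supervisors that are trackable with given fixed parameters (Proposition 4.4). If some optimal supervisor is trackable, ours is $\lambda$-optimal.
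2. Every supervisor is trackable under perfect observation, small state estimates, decodable events, or frequent visits to a few states, even unobserved visits (Lemma 4.1). In these cases the rate does not depend on $\theta$.
3. For non-terminating plants with a reset event, we compete in long-run average with the $T$-event performance of trackable supervisors, for sufficiently large $T$. If the reset is unavoidable and all supervisors are trackable, this gives $\lambda$-optimality (Proposition 4.5).
4. Under the randomized Exponential Time Hypothesis (ETH), the exponent $O(1/\rho)$ is optimal, and no polynomial bound holds for trackable POMDPs with unrestricted action sets (Proposition 4.6). In this sense the PFSA framework does have the computational advantage suggested in [1].

The main step is Lemma 4.2. Each guess marks a rank one part of a transition matrix, and frequent correct guesses force the belief close to the span of $O(1/\rho)$ rows of the matrix of the last window. Only polynomially many beliefs per window then matter. We sample polynomially many windows and use the same sample for all starting beliefs.

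Section 2 fixes the model, and Section 3 treats a single window. Section 4 develops the supervisor and its guarantees. Section 5 gives two examples, and Section 6 concludes. The hardness proofs are in Appendix A.

## 2. Preliminary Concepts

Distributions are row vectors, $e_q$ is the point mass at $q$, and $\mathbf 1$ is the all-ones column. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathscr N(y)=y/\|y\|$. All data are rational. Constants in $O(\cdot)$ and degrees in $\mathrm{poly}(\cdot)$ are absolute. Running times are expected times, so exact sampling from rational distributions is allowed.

### 2.1. The PFSA Model

We use the model of [1].

**Definition 2.1 (Plant).** A plant $G$ consists of:

- finite sets $Q$ of states and $\Sigma$ of events, and an initial state $q_0$;
- a distribution $\tilde\pi(q,\cdot)$ on $\Sigma$ for each state $q$, and a successor $\delta(q,\sigma)$ whenever $\tilde\pi(q,\sigma)>0$;
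- a characteristic vector $\chi\in[-1,1]^Q$;
- disjoint subsets of $Q\times\Sigma$, called the controllable and the unobservable transitions.

At each step the plant terminates with probability $\theta\in[0,1)$. Otherwise it generates an event according to $\tilde\pi$. As in [1], unobservability maps of bounded memory are put in this form by unfolding the automaton. We write $|G|$ for the bit length of the input, parameters included.

**Definition 2.2 (Supervisor).** A supervisor $S$ chooses a set of disabled events as a function of the observed events and of private random coins. If a disabled event is generated at a state where it is controllable, it is observed but the state does not change. Otherwise the plant moves according to $\delta$.

Let $q_t$ be the state after $t$ steps when termination is ignored. The renormalized language measure and the long-run average are
$$
\nu_\theta(S)=\theta\sum_{t\ge0}(1-\theta)^t\,\mathbf E\chi(q_t)\quad(\theta>0),\qquad
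\nu_0(S)=\limsup_{t\to\infty}\frac1t\sum_{i<t}\mathbf E\chi(q_i).
$$
A supervisor is *$\lambda$-optimal* if its measure is within $\lambda$ of the supremum over all supervisors.

### 2.2. Decision Systems

**Definition 2.3 (Decision System).** A decision system has $n$ states, a finite set of symbols, $K\ge2$ decisions, an initial distribution $x_0$, a reward column $r\in[-1,1]^n$, and nonnegative matrices $M_{\sigma a}$. We require that $M_{\sigma a}\mathbf 1$ is independent of the decision $a$, and that $\sum_\sigma M_{\sigma a}\mathbf 1=\mathbf 1$.

At each step a symbol is emitted, a decision is taken, and the state moves. The entry $M_{\sigma a}(q,q')$ is the probability that $q$ emits $\sigma$ and, under decision $a$, moves to $q'$.

A history is a word $h$ of pairs $\sigma a$, and $M_h$ is the corresponding matrix product. A deterministic policy $s$ assigns a decision to each history and next symbol. Let $\mathcal H_t(s)$ be the set of histories of length $t$ consistent with $s$. Then
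$$
\sum_{h\in\mathcal H_t(s)}M_h\mathbf 1=\mathbf 1. \tag{1}
$$
We write $X_t$ for the state after $t$ symbols, and $R_T(s)=\mathbf E\sum_{t<T}r(X_t)$. Randomized policies are mixtures of deterministic ones.

A supervisor has $2^{|\Sigma|}$ control patterns, but only the bit belonging to the next observed event has any effect. Choosing a pattern is thus the same as choosing a binary decision for each possible next symbol. This turns a plant into a decision system with $K=2$, as follows.

Let $U(q,q')$ be the total probability $\tilde\pi$ of unobservable transitions from $q$ to $q'$. If $\sigma$ is observable at $q$ and leads to $q'$ under the decision $a\in\{\text{enable},\text{disable}\}$, put $P_{\sigma a}(q,q')=\tilde\pi(q,\sigma)$. All other entries of $P_{\sigma a}$ are zero. Set
$$
Z=[I-(1-\theta)U]^{-1},\qquad M_{\sigma a}=(1-\theta)ZP_{\sigma a},\qquad r=\theta Z\chi,\qquad x_0=e_{q_0}. \tag{2}
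$$
Add a state and a symbol for termination, both written $\dagger$, with $M_{\dagger a}(q,\dagger)=\theta(Z\mathbf 1)(q)$, $M_{\dagger a}(\dagger,\dagger)=1$ and $r(\dagger)=0$. Thus $n=|Q|+1$.

**Lemma 2.1.** For $\theta>0$, these data form a decision system, and $|\nu_\theta(S)-R_T(S)|\le(1-\theta)^T$ for every supervisor $S$.

*Proof.* Disabling does not change event probabilities. The row sums on $Q$ add up to $(1-\theta)Z(\mathbf 1-U\mathbf 1)+\theta Z\mathbf 1=\mathbf 1$. In particular $|r|\le\theta Z\mathbf 1\le\mathbf 1$.

The measure $\nu_\theta(S)$ is the expected characteristic of the state in which the plant terminates. Runs that terminate after exactly $t$ observed events contribute $\mathbf E\,r(X_t)$. Runs with at least $T$ observed events have probability at most $(1-\theta)^T$. ∎

For $\theta=0$ we use the same matrices whenever $I-U$ is invertible.

## 3. Lookahead over a Single Window

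Consider a tree of histories of depth $L$. At an inner node $h$, a symbol is drawn from a distribution $p(\cdot\mid h)$ and one of $K$ decisions is taken. The leaves carry payoffs $F(w)\in[-1,1]$. Put $\mathrm{val}=F$ at the leaves, and elsewhere
$$
\mathrm{val}(h)=\sum_\sigma p(\sigma\mid h)\max_a\mathrm{val}(h\sigma a).
$$

The next lemma is a finite depth form of the recursive multilevel estimator of Beck, Jentzen, Kleinberg and Kruse [12]; see also [13, 14]. We claim no novelty for it. The proof is included because we need the sample to be independent of the payoffs.

**Lemma 3.1 (Multilevel Estimation).** For $0<\xi<1$, the value of any node can be estimated with root mean square error at most $\xi$ by reading $K^{O(L)}\xi^{-3}$ random leaves. These leaves are drawn without reference to $F$.

*Proof.* We define estimators $V_\ell(h)$ for $\ell\ge0$. At a leaf, $V_\ell=F$. At an inner node, let $Y_j(\sigma)=\max_aV_j(h\sigma a)$ for $j\ge0$, let $Y_{-1}=0$, and put
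$$
V_\ell(h)=\sum_{j=0}^{\ell}5^{j-\ell}\sum_{i=1}^{5^{\ell-j}}\big[Y_j(\sigma_{ji})-Y_{j-1}(\sigma_{ji})\big].
$$
The $\sigma_{ji}$ are independent draws from $p(\cdot\mid h)$, and each recursive call uses fresh coins. The choice of leaves does not involve $F$.

We claim that the $L^2$ error at height $k$ is at most $(7\sqrt K)^k2^{-\ell}$. This is clear for $k=0$. For the induction step, put $\beta=\sqrt K(7\sqrt K)^{k-1}$ and $y(\sigma)=\max_a\mathrm{val}(h\sigma a)$.

Bounding a maximum of squares by their sum shows that $Y_j-y$ has $L^2$ norm at most $\beta2^{-j}$. This also holds for $j=-1$, since $|y|\le1$. Hence $Y_j-Y_{j-1}$ has norm at most $3\beta2^{-j}$. The expectations telescope, so the bias is at most $\beta2^{-\ell}$. The variance is at most
$$
\sum_{j=0}^{\ell}5^{j-\ell}\,9\beta^24^{-j}\le45\beta^24^{-\ell}.
$$
Since $46\le49$, the claim follows.

At most $(3K)^k8^\ell$ leaves are read. This follows by induction from
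$$
K\sum_{j\le\ell}5^{\ell-j}(8^j+8^{j-1})\le3K\,8^\ell.
$$
Take the least $\ell$ with $2^\ell\ge(7\sqrt K)^L/\xi$. ∎

Now fix a decision system and integers $L\le T$. Let $\Phi(y,w)$ be a terminal score, defined for vectors $y\ge0$ and histories $w$ of length $L$, with $|\Phi(y,w)|\le3T\|y\|$. For a distribution $x$, put
$$
J(x,s)=\sum_{j<L}\sum_{h\in\mathcal H_j(s)}xM_hr+\sum_{w\in\mathcal H_L(s)}\Phi(xM_w,w),\qquad J(x)=\max_sJ(x,s). \tag{3}
$$
Likelihood ratios allow one sample to serve all $x$, as in the random grid and stochastic mesh methods [15, 16].

**Lemma 3.2 (Common Sample).** Let $0<\xi<1$.

1. One can draw a sample of $K^{O(L)}(nT/\xi)^3$ histories $w$, without reference to $x$ or $\Phi$, with the following property. For each $x$, the numbers $\Phi(xM_w,w)$ on the sample yield an estimate of $J(x)$ with root mean square error at most $\xi/2$.
2. Given $x$, there is a randomized policy with $\mathbf EJ(x,s)\ge J(x)-L\xi$ that evaluates $\Phi$ at most $K^{O(L)}(nT/\xi)^3$ times per decision.

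*Proof.* Let $u$ be the uniform distribution. Form the tree of histories with $uM_h\ne0$, and put $p(\sigma\mid h)=\|uM_{h\sigma a}\|/\|uM_h\|$, which is independent of $a$. With $w_{\le j}$ denoting the prefix of length $j$, set
$$
F_x(w)=\sum_{j<L}\frac{xM_{w_{\le j}}r}{\|uM_{w_{\le j}}\|}+\frac{\Phi(xM_w,w)}{\|uM_w\|}.
$$
Since $x\le nu$ elementwise, we have $|F_x|\le4nT$, and the omitted histories contribute nothing to (3). By (1), the expected payoff of $s$ in this tree is $J(x,s)$. Part 1 follows from Lemma 3.1 after rescaling.

For part 2, at each decision estimate the values of the $K$ children with fresh coins, to root mean square error $\xi/(2\sqrt K)$. Choose the child with the largest estimate. The expected loss is at most twice the expected largest error, and hence at most $\xi$. These losses add over the $L$ steps. ∎

## 4. Near-Optimal Control under Non-trivial Unobservability

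### 4.1. Trackable Supervisors

The *$j$-th interval* of a run consists of the states occupied from just after symbol $j-1$ until symbol $j$ is emitted. It starts at $X_{j-1}$ and includes the states then reached by unobservable transitions. After termination, every interval consists of $\dagger$. In a decision system that does not come from a plant, the $j$-th interval is the single state $X_{j-1}$.

A *guess* for an interval is one state. It is *correct* if that state occurs in the interval.

**Definition 4.1 (Trackability).** Let $0<\rho\le1$ and $c\ge1$. A supervisor or policy $S$ is *$(\rho,c)$-trackable* if the following holds for all $i\ge0$ and $L\ge1$. There is a rule that makes one guess for each of the intervals $i+1,\dots,i+L$, such that in closed loop from $x_0$ the number $C$ of correct guesses satisfies
$$
\mathbf E\,2^{-C}\le c\,e^{-\rho L}. \tag{4}
$$
The rule may use the first $i+L$ symbols, the coins of $S$, and independent coins of its own.

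**Remark 4.1.** By Markov's inequality, (4) gives $\Pr(C\le\rho L/2)\le ce^{-\rho L/2}$. Conversely, $\Pr(C\le\beta L)\le ce^{-\beta L}$ gives $\mathbf E2^{-C}\le(c+1)2^{-\beta L}$. So trackability says that a fixed fraction of the guesses is correct, except with exponentially small probability. The guesser need not know which guesses are correct. Our algorithm is given neither the rule nor $S$.

**Lemma 4.1 (Sufficient Conditions).** Suppose that any $k$ consecutive intervals can be guessed from the symbols up to their end so that, conditionally on the whole run before them, at least one guess is correct with probability at least $p$. Then $S$ is $(p/(2k),2)$-trackable.

In particular, a supervisor $S$ is $(\rho,2)$-trackable in each of the following cases.

1. *Small estimates*, with $\rho=1/(2m)$. Each observed history leaves at most $m$ possible values of $X_t$. Perfect observation has $m=1$.
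2. *Decodable events*, with $\rho=p/4$. There is a stochastic matrix $D$ from $\Sigma$ to $Q$ such that $\sum_\sigma\tilde\pi(q,\sigma)D(\sigma,q)\ge p\sum_\sigma\tilde\pi(q,\sigma)$ for every $q$. Both sums run over the events observable at $q$.
3. *Landmarks*, with $\rho=1/(4m(k+1))$. There is a set of $m$ states that the non-terminating plant under $S$ visits within any $k$ consecutive intervals with probability at least $1/2$, conditionally on the run before them.
4. *Termination*, with $\rho=\theta/4$, whenever $\theta>0$.

*Proof.* Split the window into groups of $k$ intervals and condition successively. This gives
$$
\mathbf E2^{-C}\le(1-p/2)^{\lfloor L/k\rfloor}\le2e^{-pL/(2k)}.
$$

In case 1, use groups of one interval and guess uniformly among the possible states.

In case 2, use groups of two. Guess the first interval by applying $D$ to the event that ends it, and guess $\dagger$ for the second. If the first interval ends with an event generated at $q$, the first guess equals $q$ with conditional probability at least $p$. If it ends with $\dagger$, the second guess is correct.

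In case 3, guess the same uniformly random landmark for $k$ intervals, and $\dagger$ for one more. Some guess is correct with probability at least $1/(2m)$.

In case 4, use groups of two and guess $\dagger$. The second guess is correct with probability at least $\theta$. ∎

### 4.2. Loss of Rank Due to Correct Guesses

**Definition 4.2 (Rank Defect).** For a vector $y\ge0$ and a matrix $M$, let $D_d(y,M)$ be the least $\ell_1$ distance from $yM$ to a subspace spanned by at most $d$ rows of $M$.

Given $T$ and $L$, put $B=\lceil T/L\rceil$. The rank defect of a deterministic policy is
$$
\Delta(s)=\sum_{b=0}^{B-2}\ \sum_{\substack{hw\in\mathcal H_{(b+1)L}(s)\\ |w|=L}}D_d(x_0M_h,M_w).
$$
For a randomized policy, $\Delta$ is the average over its coins.

The first half of the next proof is an $\ell_1$ version of the volume arguments used in low rank approximation [17, 18]. Viewing a correct guess as a hidden regeneration of the filter is an idea of [11], where it leads to a mixture with one component for each step of the window. Here the dimension will be independent of the window length.

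**Lemma 4.2 (Loss of Rank).** Let $M=M_1\cdots M_L$. Suppose $0\le R_j\le M_j$ elementwise and each $R_j$ has rank at most one. Then for all $y\ge0$ and $m\ge1$,
$$
D_{m-1}(y,M)\le m\,3^{L/m}\,\big\|y\,(M_1-\tfrac12R_1)\cdots(M_L-\tfrac12R_L)\big\|.
$$

*Proof.* Write $D$ for the left side. If $m>n$, then $D=0$, so assume $m\le n$. Put $A=\mathrm{diag}(y)M$ and
$$
E_j=\sum_{|I|=|J|=j}|\det A_{IJ}|,\qquad E_0=1.
$$

*Lower bound on $E_m$.* Let $|I|=|J|=j<m$, with $A_{IJ}$ invertible. Consider the Schur complement $A-A_{\cdot J}A_{IJ}^{-1}A_{I\cdot}$, which is $A$ itself when $j=0$. It vanishes on the rows $I$ and the columns $J$. Its other entries have absolute values
$$
\frac{|\det A_{I\cup\{q\},J\cup\{q'\}}|}{|\det A_{IJ}|}.
$$
The sum of its rows is $yM$ minus a linear combination of $j$ rows of $M$. Therefore
$$
D\,|\det A_{IJ}|\le\sum_{q\notin I,\;q'\notin J}|\det A_{I\cup\{q\},J\cup\{q'\}}|.
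$$
This is trivially true for singular $A_{IJ}$ as well. Summing over $I$ and $J$ gives $DE_j\le(j+1)^2E_{j+1}$, and so
$$
D^m\le(m!)^2E_m. \tag{5}
$$

*Upper bound on $E_m$.* All index sets now have size $m$. Put $N_j=M_j-\frac12R_j$. Since $R_j$ has rank at most one, every minor of $M_j-tR_j$ is an affine function of $t$. Hence
$$
\det(M_j)_{IJ}=2\det(N_j)_{IJ}-\det(M_j-R_j)_{IJ}.
$$
The determinant of a nonnegative matrix is bounded in absolute value by its permanent, and $0\le M_j-R_j\le N_j$. Thus
$$
|\det(M_j)_{IJ}|\le3\,\mathrm{per}\,(N_j)_{IJ}. \tag{6}
$$
For $z\ge0$ write $z^I=\prod_{q\in I}z_q$. Expanding $(zN_j)^J$ and keeping only the terms with distinct row indices gives
$$
\sum_Iz^I\,\mathrm{per}\,(N_j)_{IJ}\le(zN_j)^J. \tag{7}
$$
By the Cauchy–Binet formula, (6), (7) and induction on $j$,
$$
\sum_I\big|\det(\mathrm{diag}(y)M_1\cdots M_j)_{IJ}\big|\le3^j\,(yN_1\cdots N_j)^J.
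$$
Since $\sum_Jz^J\le\|z\|^m/m!$, we obtain $E_m\le3^L\|yN_1\cdots N_L\|^m/m!$. Combine this with (5) and $m!\le m^m$. ∎

**Proposition 4.1 (Trackability Bounds the Defect).** Let $S$ be $(\rho,c)$-trackable. Put $m=\lceil3/\rho\rceil$ and $d=m-1$, and let $L\ge m$. Then
$$
\Delta(S)\le c\,T\,e^{-\rho L/2}.
$$

*Proof.* Consider the intervals $bL+1,\dots,(b+1)L$. Fix the coins of $S$ and of the guessing rule, and fix a history $hw$ as in Definition 4.2. The guesses $g_1,\dots,g_L$ are then determined.

Let $M_j$ be the matrix of the $j$-th pair of $w$. Let $f_g$ be the column whose entry at $q$ is the probability that an interval started at $q$ contains $g$. Put
$$
R_j=f_{g_j}\,(e_{g_j}M_j).
$$
This matrix has rank at most one. By the Markov property at the first visit to $g_j$, its entry at $(q,q')$ is the part of $M_j(q,q')$ contributed by paths on which the guess is correct. So $0\le R_j\le M_j$.

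Replacing $M_j$ by $M_j-\frac12R_j$ halves the weight of exactly these paths. Consequently
$$
\big\|x_0M_h(M_1-\tfrac12R_1)\cdots(M_L-\tfrac12R_L)\big\|=\mathbf E\big[2^{-C};\ \text{the history is }hw\big].
$$
Apply Lemma 4.2 to each $hw$ separately. This is why the guesses may depend on the whole window. Summing over $hw$ and averaging over the coins, we find that the window contributes at most
$$
m\,3^{L/m}\,ce^{-\rho L}\le mc\,e^{-\rho L/2}.
$$
There are $B-1$ such windows, and $(B-1)m\le(B-1)L\le T$. ∎

Next we replace the subspaces by a finite set that depends on the window alone.

**Lemma 4.3 (Representative Beliefs).** Let $1/\xi\ge2$ and $d\ge1$ be integers. From a history $w$ one can compute a nonempty set $\mathcal V_w$ of $(n/\xi)^{O(d)}$ distributions, in polynomial time per element, such that whenever $y\ge0$ and $yM_w\ne0$,
$$
\min_{v\in\mathcal V_w}\|\mathscr N(yM_w)-v\|\le\frac{2D_d(y,M_w)}{\|yM_w\|}+2\xi.
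$$

*Proof.* Write $M=M_w$. Take each invertible submatrix $M_{IJ}$ of order between $1$ and $d$, and each row $a\in[-2,2]^J$ whose entries are multiples of $\xi/n^2$. Form $aM_{IJ}^{-1}M_{I\cdot}$. If its positive part is nonzero, include the normalized positive part in $\mathcal V_w$. Also include the uniform distribution.

Put $x=\mathscr N(yM)$ and $\epsilon=D_d(y,M)/\|yM\|$. The claim is trivial if $\epsilon+\xi\ge1$. Otherwise choose $z$ with $\|x-z\|=\epsilon$ in the span of a set $I$ of at most $d$ linearly independent rows. The entries of $z$ lie in $[-2,2]$.

Choose $J$ to maximize $|\det M_{IJ}|$. By Cramer's rule, the entries of $M_{IJ}^{-1}M_{I\cdot}$ lie in $[-1,1]$. Also $z=z_JM_{IJ}^{-1}M_{I\cdot}$. Rounding $z_J$ to the grid therefore moves $z$ by at most $\xi$. Taking the positive part does not increase the distance to $x$, and normalizing at most doubles it. ∎

### 4.3. The Control Algorithm

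Fix positive integers $T,L,d$ and an accuracy $0<\eta\le1/2$. Put
$$
\xi=1/\lceil25T^2/\eta\rceil.
$$
Divide the horizon into windows $b=0,\dots,B-1$ of length $L$, the last possibly shorter. At the start of window $b$ there remain $T_b=T-bL$ steps.

We build functions $W_b$ from distributions to $[-T_b,T_b]$, backwards in $b$. The terminal score of the last window is $\Phi_{B-1}=0$. For the other windows it is
$$
\Phi_b(y,w)=\max_{v\in\mathcal V_w}\Big\{\|y\|\,W_{b+1}(v)-T\,\big\|\,y-\|y\|v\,\big\|\Big\}. \tag{8}
$$
The second term charges for replacing the belief by a representative. This charge keeps the scores pessimistic on histories along which the state cannot be tracked.

Let $J_b$ be the function (3) for window $b$. We have $|\Phi_b(y,w)|\le3T\|y\|$, and $\Phi_b$ is $3T$-Lipschitz in $y$. By (1),
$$
J_b(x)\le T_b,\qquad |J_b(x)-J_b(x')|\le4T\|x-x'\|. \tag{9}
$$

Let $\mathcal G$ be the set of distributions with denominator $n/\xi$. Fix a rounding map $x\mapsto\tilde x\in\mathcal G$ that moves each coordinate by at most $\xi/n$. The set $\mathcal G$ is never enumerated.

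> **Algorithm 4.1: Control under Partial Observation**
>
> *Offline execution.* For $b=B-1,\dots,0$:
>
> 1. Draw $\lceil8\ln(B(1+n/\xi)^n/\xi)\rceil$ independent samples as in Lemma 3.2(1).
> 2. If $b<B-1$, compute and store $W_{b+1}(v)$ for every sampled $w$ and every $v\in\mathcal V_w$.
> 3. For any $x$, define $W_b(x)$ as follows. Take a median of the resulting estimates of $J_b(\tilde x)$, round it to a multiple of $\xi$, and clip it to $[-T_b,T_b]$.
>
> *Online execution.* Set $x=x_0$. For $b=0,\dots,B-1$:
>
> 4. Follow the policy of Lemma 3.2(2) for $J_b(x)$ through window $b$. Let $w$ be the history of this window.
> 5. If $b<B-1$, replace $x$ by a maximizer $v$ in (8) for $\Phi_b(xM_w,w)$.

For a plant, the decision in Step 4 is computed in advance for every event. This gives the control pattern.

**Proposition 4.2 (Performance Bound).** For every decision system, the randomized policy $\hat S$ of Algorithm 4.1 satisfies
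$$
R_T(\hat S)\ge R_T(S)-10\,T\,\Delta(S)-\eta\qquad\text{for every policy }S.
$$
Its total computing time is $\mathrm{poly}(\text{input size})\,K^{O(L)}\,(nT/\eta)^{O(d)}$.

*Proof.* **Time.** After Step 2, evaluating $W_b$ at any point uses only stored values of $W_{b+1}$. So no evaluation recurses through later windows. Its cost is polynomial in the input size, the sample size and $\max_w|\mathcal V_w|$.

Step 2 makes polynomially many such evaluations. Steps 4 and 5 may meet histories that were not sampled. For each of them, they build $\mathcal V_w$ and evaluate $W_{b+1}$ on it.

Bit lengths do not grow from one window to the next, because stored values are rounded and $\mathcal V_w$ depends only on $w$. Lemmas 3.2 and 4.3 now give the time bound.

**Accuracy.** Condition on the samples of the later windows, which fixes $J_b$. At a given point of $\mathcal G$, each estimate errs by more than $\xi$ with probability at most $1/4$. By Hoeffding's inequality, a median of $k$ estimates does so with probability at most $e^{-k/8}$.

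Take a union bound over $\mathcal G$ and $b$, and use (9). With probability at least $1-\xi$,
$$
\big|W_b(x)-\max\{J_b(x),-T_b\}\big|\le2\xi+4T\xi\le6T\xi\quad\text{for all }b\text{ and }x. \tag{10}
$$
Fix samples for which (10) holds.

**The policy nearly earns $W_0(x_0)$.** Suppose the online part starts window $b$ with the vector $x$. Let $\alpha_b(x)\in[-T_b,T_b]^n$ list its expected remaining reward for each true state. We claim that
$$
x\,\alpha_b(x)\ge W_b(x)-7T\xi(B-b). \tag{11}
$$
Assume this for $b+1$. Let $y=xM_w$, and let $v$ be chosen in Step 5. Then
$$
y\,\alpha_{b+1}(v)\ge\|y\|\,v\,\alpha_{b+1}(v)-T\big\|y-\|y\|v\big\|\ge\Phi_b(y,w)-7T\xi(B-b-1)\|y\|.
$$
Sum over $w$, add the reward earned within the window, and apply Lemma 3.2(2). This gives
$$
x\,\alpha_b(x)\ge J_b(x)-T\xi-7T\xi(B-b-1).
$$
For $b=B-1$ the same inequality is Lemma 3.2(2) itself. Since also $x\,\alpha_b(x)\ge-T_b$, inequality (10) yields (11).

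**The number $W_0(x_0)$ nearly dominates $S$.** By averaging, we may take $S$ deterministic. Let $h$ be a history of length $bL$, with $b\le B-1$, that has positive probability under $S$. Put $x_h=\mathscr N(x_0M_h)$.

For $b\ge1$, let $v_h$ be a point of $\mathcal V_w$ nearest to $x_h$, where $w$ is the last window of $h$. For $b=0$, let $v_h=x_0$. Put $\epsilon_h=\|x_h-v_h\|$. By (9) and (10),
$$
W_b(v_h)\ge J_b(x_h)-4T\epsilon_h-6T\xi.
$$
Now use the continuation of $S$ in (3), and the point $v_{hw}$ in (8). This gives
$$
J_b(x_h)\ge\mathbf E_S\big[\text{reward in window }b+W_{b+1}(v_{hw})-T\epsilon_{hw}\ \big|\ h\big].
$$
The last two terms are absent when $b=B-1$.

By Lemma 4.3, the expected sum of the $\epsilon_h$ along a run is at most $2\Delta(S)+2B\xi$. Taking expectations and telescoping, we obtain
$$
W_0(x_0)\ge R_T(S)-5T\big(2\Delta(S)+2B\xi\big)-6TB\xi. \tag{12}
$$

By (11) and (12), the loss is at most $10T\Delta(S)+23T^2\xi$ when (10) holds. Failure of (10) adds at most $2T\xi$ in expectation. Finally, $25T^2\xi\le\eta$. ∎

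### 4.4. Approximability

**Proposition 4.3 (Finite Horizon).** Given a decision system, $T$, $\rho$, $c$ and $0<\eta\le1/2$, there is a randomized policy $\hat S$ with $R_T(\hat S)\ge R_T(S)-\eta$ for every $(\rho,c)$-trackable $S$. Its total computing time is
$$
\mathrm{poly}(\text{input size})\;K^{O(\rho^{-1}\log(cT/\eta))}\;(nT/\eta)^{O(1/\rho)}.
$$

*Proof.* Run Algorithm 4.1 with accuracy $\eta/2$ and with
$$
d=\lceil3/\rho\rceil-1,\qquad L=\big\lceil2\rho^{-1}\ln(20cT^2/\eta)\big\rceil.
$$
Then $L\ge4/\rho\ge d+1$, and Proposition 4.1 gives $10T\Delta(S)\le\eta/2$. Apply Proposition 4.2. ∎

We can now state the main result.

**Proposition 4.4 (Approximability of Terminating Plants).** Let $G$ be any plant, with any set of unobservable transitions, and let $\theta>0$. Given $\rho$, $c$ and $0<\lambda\le1/2$, Algorithm 4.1 yields a randomized supervisor $\hat S$ such that
$$
\nu_\theta(\hat S)\ge\nu_\theta(S)-\lambda\qquad\text{for every $(\rho,c)$-trackable supervisor }S.
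$$
Its total computing time, offline and online, is
$$
\mathrm{poly}(|G|)\,\Big(\frac{c\,n}{\lambda\theta}\Big)^{O(1/\rho)}.
$$
In particular, $\hat S$ is $\lambda$-optimal if some optimal supervisor is $(\rho,c)$-trackable, or if all supervisors are.

*Proof.* Apply Proposition 4.3 to the system (2), with $K=2$, $\eta=\lambda/2$ and $T=\lceil\theta^{-1}\ln(4/\lambda)\rceil$. Enable all events after $T$ observations. By Lemma 2.1, passing from $R_T$ to $\nu_\theta$ costs at most $\lambda/4$ for each of $S$ and $\hat S$. ∎

**Corollary 4.1 (Decodable POMDPs).** Consider a POMDP with $n_0$ states, $A\ge2$ actions, horizon $T$, and rewards in $[0,1]$ depending on the state or the observation. Its data may depend on time. Suppose it is $p$-decodable: for each observation channel, some randomized decoder returns the emitting state with probability at least $p$, whatever that state is. Then for $0<\eta\le1/2$, a randomized $\eta$-optimal policy can be executed in total time
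$$
\mathrm{poly}(\text{input size})\,(n_0T/\eta)^{O(1/p)}\,A^{O(p^{-1}\log(T/\eta))}.
$$

*Proof.* Put the time into the state and add a final absorbing state with reward zero. Use a dummy symbol if the first action precedes all observations. Let $r$ be the expected reward given the state. This is a decision system with $K=A$.

Among any two consecutive intervals, at least one can be decoded or consists of the absorbing state. By the first part of Lemma 4.1, every policy is $(p/4,2)$-trackable. Apply Proposition 4.3. ∎

**Remark 4.2.** With $Y$ observations, the bound of [11, Theorem 1] is $\mathrm{poly}(\text{input size})\,(AYn_0T/\eta)^{O(p^{-1}\log(T/\eta))}$. Corollary 4.1 leaves only $A$ under the logarithmic exponent, so it is polynomial for fixed $A$ and $p$. The policy of [11] is deterministic, while ours is randomized and computes online.

We turn to non-terminating plants.

**Definition 4.3 (Reset).** An event is a *reset with time $H$* if:

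- it is observable and leads to $q_0$ wherever it is defined; and
- from every state, the unsupervised plant generates it within $H$ steps in expectation.

The reset is *unavoidable* if it is nowhere controllable and the bound $H$ holds under every supervisor.

If there is a reset, then $Z=(I-U)^{-1}$ exists and $\mathbf 1\le Z\mathbf 1\le H\mathbf 1$. Let $\tau$ be the step at which the $T$-th observed event occurs. The *$T$-event performance* of $S$ is
$$
g_T(S)=\frac{\mathbf E\sum_{t<\tau}\chi(q_t)}{\mathbf E\tau}=\frac{\mathbf E\sum_{t<T}(Z\chi)(X_t)}{\mathbf E\sum_{t<T}(Z\mathbf 1)(X_t)}. \tag{13}
$$
Comparing with what a policy attains within a given time follows Kearns and Singh [19].

**Proposition 4.5 (Approximability of Non-terminating Plants).** Let $\theta=0$, and suppose $G$ has a reset with time $H$. Let $0<\lambda\le1/2$ and $T\ge16H^2/\lambda$. There is a randomized supervisor $\hat S$, using time $\mathrm{poly}(|G|)\,(cnT)^{O(1/\rho)}$ offline and per observed event, whose long-run average exists as a limit and has the following properties.

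1. $\nu_0(\hat S)\ge g_T(S)-3\lambda/4$ for every $(\rho,c)$-trackable $S$.
2. If the reset is unavoidable and every supervisor is $(\rho,c)$-trackable, then $\hat S$ is $\lambda$-optimal.

*Proof.* Let $g$ range over a grid in $[-1,1]$ that contains $-1$ and has spacing $\lambda/8$. Let $S_g$ be the policy of Proposition 4.3 for the reward $Z(\chi-g\mathbf 1)/(2H)$ and $\eta=1/2$.

Given a trackable $S$, take the largest grid point $g\le g_T(S)$. For this reward $R_T(S)\ge0$, so $R_T(S_g)\ge-1/2$. Since $\mathbf E\tau\ge T$,
$$
g_T(S_g)\ge g-H/T\ge g_T(S)-\lambda/4.
$$

Both sums on the right of (13) are bounded by $HT$, and the lower one is at least $T$. Hence $\mathrm{poly}(H/\lambda)$ simulated runs estimate all the numbers $g_T(S_g)$ to within $\lambda/16$, except with probability $\lambda/16$. Select the $g$ with the largest estimate. The expected loss from this selection is at most $\lambda/4$.

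The supervisor $\hat S$ repeats the following cycle with fresh coins. It runs $S_g$ for $T$ observed events, and then enables everything until it observes the reset. Given $g$, the cycles are independent and identically distributed. The second phase has expected length at most $H$. By the renewal–reward theorem, the long-run average exists and is within $2H/T\le\lambda/4$ of $g_T(S_g)$. This proves part 1.

For part 2, put $g^*=\sup_Sg_T(S)$ and $r^*=Z(\chi-g^*\mathbf 1)$, so that $|r^*|\le2H$. From $q_0$, every supervisor has expected $r^*$-reward at most $0$ over $T$ intervals.

Start instead from any state, under any supervisor. Let $\kappa$ be the number of observed events up to and including the first reset, so $\mathbf E\kappa\le H$. The sums of $r^*(X_t)$ over $0\le t<T$ and over $\kappa\le t<\kappa+T$ differ by at most $4H\kappa$. Thus, whatever the past, the expected sum of $\chi-g^*$ over a round of $T$ intervals is at most $4H^2$.

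At most $t/T+1$ rounds start before step $t$, and the last of them overshoots $t$ by at most $HT$ steps in expectation. Therefore every supervisor $S$ satisfies
$$
\nu_0(S)\le g^*+4H^2/T\le g^*+\lambda/4.
$$
Combine this with part 1. ∎

### 4.5. Computational Complexity

The randomized form of ETH [20] asserts that, for some $\beta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{\beta v}$ times a polynomial. The following two results are proved in Appendix A.

**Proposition 4.6 (Optimality of the Exponent).** Assume randomized ETH.

1. There is $\kappa>0$ such that, for every rational $0<\rho\le\kappa$ and $c=2$, the guarantee of Proposition 4.4 cannot be met in time $\mathrm{poly}(|G|)\,(n/(\lambda\theta))^{\kappa/\rho}$.
2. When $K$ is part of the input, the guarantee of Proposition 4.3 cannot be met in time polynomial in the input size, $T$ and $1/\eta$. This holds even if every policy is $(1/8,2)$-trackable.

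**Proposition 4.7 (Non-approximability).** No algorithm computes $\sup_S\nu_0(S)$ to within $1/10$ for all non-terminating plants, even among plants with a controllable reset of known time.

## 5. Illustrative Examples

### 5.1. Failure of the Measure Gradient Rule

This example is a simplified tiger problem. From $q_0$, two equally likely unobservable events lead to states $A_1$ and $A_2$. At $A_i$, the controllable events $c_1,c_2,\ell$ each have probability $1/3$.

- The event $c_i$ leads to an absorbing state with $\chi=1$.
- The event $c_{3-i}$ leads to an absorbing state with $\chi=-1$.
- The event $\ell$ leads to a state $B_i$. There an observable, uncontrollable event $t_i$ returns the plant to $A_i$.

The absorbing states have observable self-loops. All other characteristics are zero.

Fix $\theta\in(0,1)$. Under perfect observation, the optimal measure of $A_i$ solves $v=(1-\theta)(\frac13+\frac23v)$. So $v=(1-\theta)/(1+2\theta)>0$, and the measure of $B_i$ is $(1-\theta)v$.

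Algorithm 4.4 of [1] gives $A_1$ and $A_2$ a common weight $a>0$, and disables an event when the weighted change of measure is negative. For $c_1$ and $c_2$, this change is $a(1-v)+a(-1-v)=-2av$. For $\ell$ it is $-2a\theta v$.

All three events are therefore disabled, and the two weights remain equal. This holds for any termination probability that the algorithm uses internally. The plant never leaves $A_i$ and earns $0$.

Consider instead the supervisor that enables only $\ell$ until it observes some $t_i$, and then enables only $c_i$. Its measure is $(1-\theta)^2v^2$, which tends to $1$ as $\theta\to0$, and its long-run average is $1$. This contradicts [1, Proposition 4.7].

In this plant every history leaves at most two possible values of $X_t$. By Lemma 4.1(1) and Proposition 4.4, Algorithm 4.1 with $\rho=1/4$ and $c=2$ is $\lambda$-optimal.

### 5.2. Tracking without Forgetting or Decoding

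Take two plants $G_1,G_2$ on disjoint state sets, with arbitrary transition maps. Suppose all their transitions are observable and all their states have the same event distribution. Choose a hub state in each plant. At every state, halve the event probabilities and add an unobservable transition of probability $1/2$ to the hub of the same plant. From a new initial state, move unobservably to a random hub.

The observed events never reveal which plant is running, so the filter never forgets its prior on this question. An event also says nothing about the state that generated it, so the decoding probability is at most $1/(|Q|-1)$. Even so, the hubs are landmarks with $m=2$ and $k=1$. Every supervisor is $(1/16,2)$-trackable.

Now redirect one controllable event into an arbitrary third plant. The combined plant may be as hard to optimize as the third one. Proposition 4.4 still competes, in polynomial time, with every supervisor that keeps this event disabled.

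## 6. Summary, Conclusions & Future Work

The unrestricted optimality claim of [1] is false. We have proved in its place a guarantee for every terminating plant: a randomized supervisor comes within $\lambda$ of every trackable supervisor, in time polynomial in the plant size, $1/\lambda$ and $1/\theta$. The exponent is inversely proportional to the tracking rate, which is optimal under randomized ETH. A corresponding result holds for non-terminating plants with a reset.

### 6.1. Future Work

1. The constants in the exponent are large, and the algorithm is not practical as stated. The best constant is open.
2. We do not know whether a deterministic algorithm attains the same bound.
3. Proposition 4.7 shows that $\lambda$-optimality at $\theta=0$ cannot be certified by approximating the value in general. It would be useful to find weaker sufficient conditions than an unavoidable reset.

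## Appendix A. Proofs of the Negative Results

The hidden random clause used below goes back to [4]. Assigning a block of variables with one action follows the lower bound in [10].

*Proof of Proposition 4.6.* Take a 3-CNF formula with $v$ variables and $m\ge2$ clauses.

**Part 1.** Assume $\rho\le1/8$ and put $\theta=4\rho$. The plant has a state $q_0$ and states $(j,i,f)$, where $1\le j\le m$, $0\le i\le v$ and $f\in\{0,1\}$. From $q_0$, equally likely unobservable events lead to the states $(j,0,0)$. Every other state generates the controllable events $0$ and $1$, each with probability $1/2$.

For $i<v$, an enabled event $b$ increases $i$ by one. It also sets $f=1$ if giving variable $i+1$ the value $b$ satisfies clause $j$. States with $i=v$ are absorbing, with $\chi=1/m$ if $f=1$ and $\chi=-1$ otherwise. Elsewhere $\chi=0$. By Lemma 4.1(4), every supervisor is $(\rho,2)$-trackable.

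The observed events are independent of $j$. Hence so are the assignment spelled by the first $v$ enabled events and the time at which it is completed. An assignment that violates a clause has negative mean characteristic. So $\nu_\theta(S)$ is at most the probability that $S$ spells a satisfying assignment before termination.

If the formula is satisfiable, a supervisor can spell a satisfying assignment in $2v+1$ expected steps. By Jensen's inequality its measure is at least $2\lambda$, where
$$
\lambda=\frac{(1-\theta)^{2v+1}}{2m},\qquad\frac1\lambda=O\big(m\,e^{16\rho v}\big).
$$
Simulating a $\lambda$-optimal supervisor $O(1/\lambda)$ times therefore finds a satisfying assignment with high constant probability. The proposed time bound would decide 3-SAT in time $e^{16(\rho+\kappa)v}$ times a polynomial, for fixed $\rho$. Since $\rho\le\kappa$, this contradicts randomized ETH when $\kappa$ is small enough.

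**Part 2.** Put $b=\lceil\sqrt v\,\rceil$. Use one symbol and $K=2^b$ decisions, each assigning the next $b$ variables, with dummy variables added as needed. The initial state holds a uniformly random clause. The state also records the step and whether that clause is satisfied.

At each step the system falls into an absorbing state of reward zero with probability $1/2$. If it survives $b$ steps, it receives $1/m$ or $-1$ as in part 1 and is then absorbed. Guessing the absorbing state, Lemma 4.1 with $k=2$ and $p=1/2$ shows that every policy is $(1/8,2)$-trackable.

Take $T=b+1$ and $\eta=2^{-b}/(2m)$. If the formula is satisfiable, an $\eta$-optimal policy produces a satisfying assignment with probability at least $\eta$. A polynomial time algorithm would thus decide 3-SAT in time $2^{O(\sqrt v)}$ times a polynomial. ∎

*Proof of Proposition 4.7.* We use the following theorem [5, 6]. Given a probabilistic automaton in the sense of Rabin, it is undecidable whether the supremum of its acceptance probabilities is above $2/3$ or below $1/3$, under the promise that one of these holds.

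Build a plant that contains the automaton's states and two further states, *accept* and *reject*. Let $q_0$ be the automaton's initial state. Each of these states generates, uniformly, the automaton's letters and two events *stop* and *reset*. All these transitions are controllable.

- A letter $a$ leads from an automaton state $q$ to an auxiliary state $(q,a)$. One unobservable transition then draws the automaton's next state.
- The event *stop* leads from an automaton state to *accept* or *reject*, according to whether that state is accepting.
- At *accept* and *reject*, the letters and *stop* are self-loops.
- The event *reset* leads to $q_0$. It is a reset whose time is at most twice the number of observable events.

Put $\chi=1$ at *accept* and $\chi=0$ elsewhere.

The observed events are independent of the hidden choices. Together with the supervisor's coins, they determine the times of the hidden steps. Conditionally on these events and coins, the probability that $q_t$ is *accept* is therefore either zero or the acceptance probability of some word.

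Conversely, a supervisor can enable the letters of any word in order, then *stop*, and then nothing. So $\sup_S\nu_0(S)$ equals the supremum of the acceptance probabilities. ∎
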